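# Beyond Percentile Mechanisms: Locating Any Number of Facilities with Insufficient Capacity for Bayesian Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the largest limit Social Welfare (SW) that a deterministic mechanism can attain in the Facility Location Problem with Scarce Resources, if it is truthful in dominant strategies and Equilibrium Stable (ES). Auricchio and Zhang proved that an asymptotically optimal mechanism exists for one facility, and studied when an optimal ES percentile mechanism exists for two. We treat any number of facilities and drop the restriction to percentile mechanisms.

We assume that the empirical distribution of the agents converges to an atomless law with support $[0,1]$, and that a facility admits the leftmost of two equidistant agents first. Independence is not needed. We describe the attainable limit placements by explicit inequalities and construct a mechanism for each of them. This yields the best mechanism, together with a necessary and sufficient condition for it to be optimal.

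With two facilities, the best mechanism can be optimal for total capacities arbitrarily close to $1$, past the threshold $2/3$ known for percentile mechanisms. It can also improve on their SW by a factor arbitrarily close to $4/3$. With one facility and i.i.d. agents with a log-concave density, we show that a percentile mechanism is the best deterministic truthful mechanism for every finite number of agents.

## 1 Introduction

In the Facility Location Problem with Scarce Resources (FLPSR), $n$ agents report their positions in $[0,1]$ and a mechanism places $m$ facilities that cannot serve everybody [3, 6]. The agents then compete for access in a First-Come-First-Served (FCFS) game. The designer asks for two properties. The mechanism must be *truthful*, so that lying is never profitable. It must also be *Equilibrium Stable* (ES), so that on every input all the equilibria of the game have the same Social Welfare (SW).

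Auricchio and Zhang [1] studied this problem when the distribution $\mu$ of the agents is known. For one facility, their main theorem states that some percentile mechanism is optimal as $n\to\infty$ [1, Theorem 4]. For two facilities, they give a criterion for the existence of an optimal ES percentile mechanism [1, Theorem 10]. It rules such a mechanism out when the total capacity exceeds $2/3$ [1, Corollary 1]. They leave the case $m>2$ to future work.

In this paper, we solve the problem for every $m$ and over all deterministic dominant-strategy mechanisms. Leaving the class of percentile mechanisms changes the answer, as we now illustrate.

**Motivating example.** Let the agents be uniformly distributed, and let each of two facilities serve $40\%$ of them. The total capacity is $0.8$, so no ES percentile mechanism is optimal. Now open the facilities at $0.2$ and $0.8$, whatever the reports are. This mechanism is truthful and asymptotically optimal.

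It is also ES. Only an agent at $1/2$ is indifferent between the facilities, and every agent located elsewhere is closer to one of them. If both facilities still have room when the agents at $1/2$ arrive, then everybody else has been served. The agents at $1/2$ then fill both facilities, and their choices do not affect the SW. In general a constant mechanism is not enough, and we have to combine constants with percentiles.

**Our Contribution.** Throughout, $\mu$ is atomless with support $[0,1]$. Unless stated otherwise, mechanisms are deterministic, truthfulness is meant in dominant strategies, and equidistant agents are admitted from left to right.

In Section 3, we consider one facility and i.i.d. agents whose distribution function and survival function are log-concave. We prove that, for each $n$, a percentile mechanism maximizes the expected SW among all truthful mechanisms (Theorem 1). The guarantee in [1] is only asymptotic.

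Section 4 contains our main result. For any $m$ and any capacities, we exhibit an explicit set $\mathcal F$ of placements and prove that it is exactly the set of limit outputs of truthful ES mechanisms (Theorem 3). The best mechanism is found by optimizing over $\mathcal F$, and an optimal mechanism exists if and only if $\mathcal F$ contains an optimal placement (Theorem 4). The agents may be dependent and need not be identically distributed.

We then specialize to two facilities and discuss the assumptions. In particular, our upper bound needs dominant strategies: it fails if truthfulness is only required against truthful reports of the others.

All proofs are in the Appendix.

**Related Work.** Approximate mechanism design for facility location originates in [12], and percentile mechanisms in [13]. Their Bayesian analysis without capacities is carried out in [2].

Aziz, Chan, Lee and Parkes [6] introduced the FLPSR with one facility. They showed that its dominant-strategy mechanisms are the generalized medians of Moulin [11] and of Border and Jordan [8]. Our Lemma 1 adapts their argument to several facilities.

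Auricchio, Clough and Zhang [3, 4] introduced the model with several facilities and the ES property, and characterized the ES percentile mechanisms for two facilities. They observed that an agent halfway between two facilities can destroy stability, and that either co-locating the facilities or keeping enough agents between them restores it. Our Lemmas 2 and 3 build on these observations.

The limit equilibria that we use are stable allocations in the sense of Hoffman, Holroyd and Peres [10]. Theorem 2 is a uniqueness and convergence result of the kind proved in [7, 10]. Gershkov, Moldovanu and Shi [9] optimize generalized medians against a prior in voting problems without capacities, and Theorem 1 follows the same general approach.

## 2 Preliminaries

**The FLP with Scarce Resources.** Let $\vec x\in[0,1]^n$ be the positions of the agents and $\vec y\in[0,1]^m$ those of the facilities. Facility $j$ has capacity $k_j=\lfloor q_jn\rfloor$, where $q_j>0$ and $Q=\sum_jq_j<1$. We only consider values of $n$ for which every $k_j\ge1$.

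In the FCFS game, each agent $i$ chooses a facility $s_i\in[m]$. Facility $j$ admits the first $k_j$ agents among those who chose it, ordered by distance from $y_j$. An admitted agent has utility $u_i=1-|x_i-y_j|$, and any other agent has utility $0$.

The treatment of ties is left open in [1]. We order equidistant agents from left to right, and agents with the same position by a priority order on $[n]$. We say that an agent *precedes* another at $y_j$ if she comes first in this ordering. Section 4.4 discusses the convention of [3, 4], in which the priority order breaks all ties.

A pure Nash Equilibrium (NE) always exists [4, Theorem 1]. For a NE $\gamma$, we set $SW_\gamma(\vec x,\vec y)=\frac1n\sum_iu_i$. We write $SW_{opt}(\vec x)$ for its supremum over $\vec y$ and $\gamma$.

**Mechanism Design.** A mechanism is a map $M:[0,1]^n\to[0,1]^m$. It is *truthful* if
$$\max_{s_i}u_i\big(\vec x,M(x_i,\vec r_{-i});s_i,\vec s_{-i}\big)\ \ge\ \max_{s_i}u_i\big(\vec x,M(r_i,\vec r_{-i});s_i,\vec s_{-i}\big)\tag{1}$$
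for all agents $i$, positions $\vec x$, reports $\vec r$, strategies $\vec s_{-i}$ and priority orders. This is the dominant-strategy notion of [6], extended to $m$ facilities. It implies the inequality displayed in [1, 4], which is the case $\vec r_{-i}=\vec x_{-i}$.

A mechanism is *ES* if, for every $\vec x$ and every priority order, all NEs at $M(\vec x)$ have the same SW. We denote this value by $SW_M(\vec x)$.

A *median mechanism* is given by phantoms $1\ge\alpha_j(0)\ge\dots\ge\alpha_j(n)\ge0$ for each $j$, and outputs
$$y_j=\operatorname{med}\big(x_1,\dots,x_n,\alpha_j(0),\dots,\alpha_j(n)\big).$$
Constant mechanisms are median mechanisms. So are percentile mechanisms, which place each facility at a fixed order statistic. Write $N(t)=\#\{i:x_i\le t\}$ and $N^-(t)=\#\{i:x_i<t\}$. Counting the arguments of the median that are at most $t$ gives
$$y_j\le t\iff\alpha_j(N(t))\le t,\qquad\text{and hence}\qquad\alpha_j(N(y_j))\le y_j\le\alpha_j(N^-(y_j)).\tag{2}$$

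**Lemma 1.** *Every median mechanism is truthful. Conversely, let $M$ be truthful and fix an ordering of the agents. Then $M$ agrees with some median mechanism on all the profiles that are sorted according to this ordering.*

**Basic Assumptions.** The law $\mu$ is atomless and has support $[0,1]$. Its distribution function is $F$. A sequence of profiles $\vec x^n\in[0,1]^n$, indexed by an infinite set of values of $n$, is *typical* if $\sup_t|N(t)/n-F(t)|\to0$.

The positions of the agents form random vectors $\vec X^n$ for which this supremum tends to $0$ in probability. This covers i.i.d. agents, independent agents whose average law converges weakly to $\mu$, and stationary ergodic sequences with marginal $\mu$. A sequence of mechanisms $M^n$ is *optimal* if $\mathbb E[SW_{opt}(\vec X^n)-SW_{M^n}(\vec X^n)]\to0$.

## 3 The One Facility Case

When $m=1$, every mechanism is ES. By [1, Theorem 4], percentile mechanisms lose nothing in the limit. For a fixed $n$, however, a mechanism with interior phantoms could be better. We exclude this for a large class of distributions.

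**Theorem 1.** *Let $m=1$ and let the agents be i.i.d. with law $\mu$. Assume that $F$ and $1-F$ are log-concave on $(0,1)$. Then, for every $n$, some percentile mechanism maximizes the expected SW among all deterministic truthful mechanisms.*

The hypothesis holds for every log-concave density, including all the Beta distributions used in the experiments of [1].

## 4 The $m$ Facilities Case

### 4.1 The Limit Social Welfare

Fix $\vec y$, and set $d_j(u)=|u-y_j|$ for $j\ge1$ and $d_0\equiv1$. A *plan* is a decomposition $\mu=\nu_0+\dots+\nu_m$ into non-negative measures, where $\nu_j$ has mass $q_j$ for $j\ge1$. A plan is *stable* if
$$d_l(u)\ge\min\{d_j(u),d_l(u')\}\quad\text{for all } j\ge0,\ l\ge1,\ u\in\operatorname{supp}\nu_j,\ u'\in\operatorname{supp}\nu_l.\tag{3}$$

**Theorem 2.** *For every $\vec y$, stable plans exist and all have the same cost $\mathcal W(\vec y)=\sum_{j\ge1}\int d_j\,d\nu_j$. The function $\mathcal W$ is continuous. Along every typical sequence,*
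$$\sup_{\vec y,\gamma}\big|SW_\gamma(\vec x^n,\vec y)-\big(Q-\mathcal W(\vec y)\big)\big|\to0.$$

For $m=1$, $\mathcal W$ is the transportation cost used in [1].

### 4.2 Characterizing the Best Mechanism

We now describe the placements that truthful ES mechanisms can reach. Define
$$\rho(z)=\frac{2+z}{3},\qquad\tau(z)=\min\{3z,\rho(z)\},$$
and let exponents on these maps denote iteration. For $z<z'$, the inequality $z'\ge3z$ says that $z$ is at least as close to $0$ as to the midpoint of $z$ and $z'$. The inequality $z'\ge\rho(z)$ says the same about $z'$ and $1$.

Given $\vec y$, call its distinct entries $z_1<\dots<z_g$ its *sites*. The facilities at $z_a$ form *group* $a$, and $Q_a$ is the sum of their $q_j$. Set
$$p_a=F(z_a),\qquad c_a=Q_a+Q_{a+1},\qquad C_a=c_1+\dots+c_{a-1},$$
so that $C_1=0$. We call $\vec y$ *feasible*, and write $\vec y\in\mathcal F$, if the following conditions hold.

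- **(F1)** For all $a<b$: either $p_b-p_a\ge C_b-C_a$ or $z_b\ge\tau^{b-a}(z_a)$.
- **(F2)** For all $b>1$: either $p_b\ge C_b$ or $z_b\ge\rho^{b-1}(z_1)$.
- **(F3)** For all $a<g$: either $1-p_a\ge C_g-C_a$ or $z_g\ge3^{g-a}z_a$.
- **(F4)** $C_g\le1$.

Let $\vec y\in\mathcal F$. For a group $b$ and $p\in[0,1]$, let $\sigma_b(p)$ be the largest of $0$ and the following numbers:

- $\tau^{b-a}(z_a)$, for each $a\le b$ such that $p<p_a+C_b-C_a$;
- $\rho^{b-1}(z_1)$, if $p<C_b$;
- $z_g$, if $b=g$.

Each $\sigma_b$ is a non-increasing step function. Let $h_n(t)=t+\frac1n\,t(1-t)(2t-1)$, which is an increasing bijection of $[0,1]$. Its only purpose is to make certain inequalities strict. The *staircase mechanism* $S^n_{\vec y}$ is the median mechanism in which every facility of group $b$ has the phantoms $h_n(\sigma_b(s/n))$, for $s=0,\dots,n$.

**Theorem 3.** *Let $m$ and $\vec q$ be arbitrary, under the conventions of Section 2.*

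1. *If $\vec y\in\mathcal F$, then $S^n_{\vec y}$ is truthful and ES for every $n$, and $S^n_{\vec y}(\vec x^n)\to\vec y$ along every typical sequence.*
2. *If the deterministic mechanisms $M^n$ are truthful and ES, and $(\vec x^n)$ is typical, then every limit point of $M^n(\vec x^n)$ belongs to $\mathcal F$.*

The second part does not assume anonymity, nor any relation between the mechanisms used for different values of $n$. Combining Theorems 2 and 3, we obtain our main result.

**Theorem 4.** *Let $m$ and $\vec q$ be arbitrary, under the conventions of Section 2. The set $\mathcal F$ is non-empty and compact. Every sequence of deterministic truthful ES mechanisms satisfies*
$$\limsup_{n\to\infty}\mathbb E\big[SW_{M^n}(\vec X^n)\big]\ \le\ Q-\min_{\mathcal F}\mathcal W .$$
*If $\vec y$ minimizes $\mathcal W$ over $\mathcal F$, then the expected SW of $S^n_{\vec y}$ converges to this bound. Moreover, $\mathbb E[SW_{opt}(\vec X^n)]\to Q-\min_{[0,1]^m}\mathcal W$. Hence an optimal sequence of deterministic truthful ES mechanisms exists if and only if $\mathcal F$ contains a global minimizer of $\mathcal W$.*

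For $m=1$ every placement is feasible, so we recover the existence of an optimal mechanism. For $g\ge3$ we have $C_g\ge Q+\min_jq_j$. Thus, if $Q+\min_jq_j>1$, truthful ES mechanisms use at most two sites in the limit.

### 4.3 Two Facilities

For $m=2$, conditions (F1)–(F4) reduce to a single inequality.

**Corollary 1.** *Let $m=2$. Every placement with one site is feasible. For sites $z_1<z_2$, let $I$ be the interval $[z_1,z_2]$, extended to $0$ if $z_2\ge3z_1$ and extended to $1$ if $z_2\ge\rho(z_1)$. The placement is feasible if and only if $\mu(I)\ge q_1+q_2$.*

The condition in [1, Theorem 10] is $\mu([z_1,z_2])\ge q_1+q_2$. The two extensions of the interval are what overcomes the threshold $2/3$.

**Corollary 2.** *Let $m=2$ and $q_1\ge q_2$.*

1. *If $\mu$ is uniform, an optimal sequence of truthful ES mechanisms exists if and only if $3q_1+q_2\le2$.*
2. *Suppose that $\mu$ has a density that is symmetric about $1/2$ and non-increasing on $[0,1/2]$. Then such a sequence exists whenever $q_1\le1/2$.*

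In both cases, equal capacities are subject to no restriction other than $Q<1$. The next example quantifies the gain over percentile mechanisms.

**Example 1.** Let $q_1=q_2=\frac12-\varepsilon$. Let $\mu$ give mass at least $3\varepsilon$ to each of $[0,\varepsilon]$ and $[1-\varepsilon,1]$, and mass at least $\frac12-4\varepsilon$ to each of the $\varepsilon$-neighbourhoods of $\frac14$ and $\frac34$.

By [4, Theorem 3], a percentile mechanism whose two ranks differ by more than one is ES only if they differ by at least $k_1+k_2-1$. In the limit, an ES percentile mechanism therefore either uses one site, or places the facilities within $\varepsilon$ of $0$ and $1$. Its limit SW is at most $\frac34+O(\varepsilon)$. The placement $(\frac14,\frac34)$ is feasible and has limit SW equal to $1-O(\varepsilon)$.

### 4.4 The Role of the Assumptions

We first consider the tie-breaking convention of [3, 4].

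**Proposition 1.** *Suppose that the priority order breaks all ties, and that truthfulness and ES are required for every priority order. Then Theorem 3(2) and the upper bound in Theorem 4 hold for every $m$. Theorems 3 and 4 hold in full for $m\le2$.*

For $m\ge3$, we do not claim that the bound is attained under this convention. Next, we observe that the loss in Theorem 4 disappears if stability is only required almost surely.

**Proposition 2.** *For every $m$ and $\vec q$, there is an optimal sequence of randomized mechanisms that ignore the reports and have the following property. For each fixed $\vec x$, with probability one, all NEs have the same SW.*

Lastly, Theorem 3(2) fails if (1) is only required for $\vec r_{-i}=\vec x_{-i}$; see Example 2 in the Appendix. Our mechanisms satisfy both notions of truthfulness.

## 5 Conclusions and Future Works

In this paper, we characterized the limit placements of deterministic, dominant-strategy, ES mechanisms for any number of facilities, with equidistant agents admitted from left to right. We also constructed the asymptotically best such mechanism. Two variants remain open: the weaker notion of truthfulness of Example 2, and three or more facilities when the priority order breaks all ties.

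## A Proofs

We regard facility $j$ as $k_j$ *slots* located at $y_j$. An *assignment* gives distinct slots to some of the agents. The *cost* of an agent is the distance to her slot, or $1$ if she has none. An assignment is *stable* if every slot whose distance from an agent is smaller than her cost is held by an agent who precedes her there.

Every NE induces a stable assignment. Conversely, given a stable assignment, let each agent with a slot choose its facility, and let the others choose facility $1$. By stability, one of the latter can be admitted only at distance $1$, and she can only displace an agent at distance $1$. Hence the utilities are those of the assignment, and no deviation is profitable. NEs and stable assignments therefore yield the same values of the SW.

### Proof of Lemma 1

Fix $i$, $j$ and $\vec r_{-i}$, and write $y(t)=M_j(t,\vec r_{-i})$. We show that $M$ is truthful if and only if, for all these choices,
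$$y(t)\text{ lies weakly between } t \text{ and } y(t')\quad\text{for all } t,t'.\tag{4}$$

Assume (4), and let $x_i=t$. By the triangle inequality, whoever precedes $i$ at $y(t)$ also precedes her at $y(t')$. A misreport thus brings no facility closer and gives access to no new facility. So $M$ is truthful. A median mechanism satisfies (4), since $y(t)$ is then the projection of $t$ onto an interval.

Now let $M$ be truthful, and let the true position of every agent be $t$. For each $l\ne j$, let $k_l$ agents with higher priority than $i$ choose $l$. At least $k_j$ agents other than $i$ remain. Give them lower priority than $i$ and let them choose $j$. Agent $i$ is admitted at $j$ and nowhere else, so (1) gives $|t-y(t)|\le|t-y(t')|$.

If (4) fails, then $t$ must lie strictly between $y(t)$ and $y(t')$. Move the true positions of the agents who choose $j$ to $y(t)$. Agent $i$ now gets $0$ by reporting $t$, and $1-|t-y(t')|>0$ by reporting $t'$. This contradicts (1), so (4) holds.

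Taking $t=0$ and $t=1$ in (4) gives $y(0)\le y(t')\le y(1)$. Taking $t'=0$ and $t'=1$ then gives $y(t)=\operatorname{med}(y(0),t,y(1))$. Hence, for $t\in[0,1)$, the truth of $M_j(\vec x)\le t$ is unchanged if we replace each $x_i\le t$ by $0$ and each $x_i>t$ by $1$.

Let $\alpha_j(s)$ be the value of $M_j$ when the first $s$ agents of the ordering report $0$ and the others report $1$. These numbers are non-increasing in $s$, and the equivalence in (2) holds on all sorted profiles. ∎

### Proof of Theorem 1

The ordering of i.i.d. agents is independent of their order statistics. By Lemma 1, the expected SW of a truthful mechanism is therefore an average of expected SWs of median mechanisms. It suffices to optimize over the phantoms $\alpha(0)\ge\dots\ge\alpha(n)$.

The function $t\mapsto SW(\vec x,t)$ is continuous and piecewise linear. Its derivative $D(\vec x,t)$ is the number of admitted agents to the right of $t$, minus the number to the left, divided by $n$. Set $\psi_s(t)=\mathbb E[D(\vec X,t)\mid N(t)=s]$. By (2) and Fubini's theorem, the expected SW equals
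$$\mathbb E[SW(\vec X,0)]+\sum_{s=0}^n\int_0^{\alpha(s)}\mathbb P(N(t)=s)\,\psi_s(t)\,dt.\tag{5}$$

We need two monotonicity properties. First, $\psi_s(t)$ is non-decreasing in $t$. Given which agents lie to the left of $t$, the distances from $t$ are independent. A left distance exceeds $r$ with probability $F(t-r)/F(t)$, which is non-decreasing in $t$ by log-concavity. A right distance exceeds $r$ with probability $(1-F(t+r))/(1-F(t))$, which is non-increasing in $t$. Since $D$ is non-decreasing in the left distances and non-increasing in the right ones, the claim follows.

Second, $\psi_s(t)\ge\psi_{s+1}(t)$. Start from $s$ left agents and $n-1-s$ right agents, who already fill the facility. Adding a right agent cannot decrease $D$, and adding a left agent cannot increase it.

By compactness, (5) has a maximizer for which $\sum_s\alpha(s)$ is largest. Suppose that it takes a value $z\in(0,1)$, exactly on the indices $s_1\le s\le s_2$.

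- If $\psi_{s_1}(z)\ge0$, slightly raising $\alpha(s_1)$ does not decrease (5). This contradicts the choice of the maximizer.
- If $\psi_{s_1}(z)<0$, then $\psi_{s_2}<0$ on $(0,z]$. Slightly lowering $\alpha(s_2)$ increases (5), which is again a contradiction.

So all the phantoms are $0$ or $1$. Since $\psi_0>0>\psi_n$, we have $\alpha(0)=1$ and $\alpha(n)=0$. By (2), the mechanism returns a fixed order statistic. ∎

### Proof of Theorem 2

*Uniqueness of the cost.* Merging co-located facilities preserves stability and cost, so assume that the $y_j$ are distinct. Given a stable plan, let $r_j$ be the maximum of $d_j$ on $\operatorname{supp}\nu_j$.

Consider a point $u$ other than the midpoints of two facilities and the points $y_j\pm r_j$. By (3), $u$ belongs to exactly one support. This is the support of the nearest facility $j$ with $d_j(u)<r_j$, or that of $\nu_0$ if there is none. The vector $\vec r$ thus determines the plan.

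Suppose that two stable plans have $\vec r\ne\vec r\,'$. Let $r$ be the least value of $\min\{r_l,r_l'\}$ over the indices with $r_l\ne r'_l$, say $r=r_l<r'_l$. Then $\min\{r_j,r\}=\min\{r'_j,r\}$ for all $j$, so the two plans make the same assignments at distances below $r$. Hence $\nu'_l$ has all of its mass within distance $r$ of $y_l$. This contradicts $r'_l>r$.

*Existence and convergence.* Let $(\vec x^n)$ be typical, let $\vec y^n\to\vec y$, and take a stable assignment for each $n$. If a slot is empty, every unassigned agent is at $0$ or $1$. At least $(1-Q)n$ agents are unassigned and $\mu$ is atomless, so no slot is empty for large $n$.

Let $\nu^n_j$ give mass $1/n$ to each agent assigned to $j$, and let $\nu^n_0$ do the same for the unassigned agents. Every subsequence has a further subsequence along which these measures converge weakly [5], and the limit is a plan. Each point of $\operatorname{supp}\nu_j$ is a limit of atoms of $\nu_j^n$. A violation of (3) would thus contradict stability for large $n$. So the limit plan is stable, and the SW converges to $Q-\mathcal W(\vec y)$.

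If $\vec y_r\to\vec y$, choose increasing $n_r$ such that a NE for $(\vec x^{n_r},\vec y_r)$ has SW within $1/r$ of $Q-\mathcal W(\vec y_r)$. The previous paragraph gives $\mathcal W(\vec y_r)\to\mathcal W(\vec y)$, so $\mathcal W$ is continuous. Uniform convergence now follows from the compactness of $[0,1]^m$. ∎

### Proof of Theorem 3(1)

We start with a criterion for stability. For sites $w<w'$, call the following intervals *admissible*:

- $[w,w']$, always;
- $[0,w']$, if $w'>3w$;
- $[w,1]$, if $w'>\rho(w)$;
- $[0,1]$, if both inequalities hold.

**Lemma 2.** *Fix $\vec x$ and $\vec y$. Suppose that any two sites whose midpoint is occupied by an agent have an admissible interval containing at least as many agents as slots. Then all stable assignments have the same SW.*

*Proof.* We go through the agent–site distances $d<1$ in increasing order. At level $d$, call an agent or a slot *open* if it is not matched at a distance below $d$. We prove by induction that the numbers of open agents at each position and of open slots at each site do not depend on the stable assignment. At level $0$, each site takes as many of the agents located there as it can.

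Let $d>0$. Suppose that an agent is at $c$, and that $w=c-d$ and $w'=c+d$ are sites with $r>0$ and $r'>0$ open slots. We claim that
$$\text{at least } r+r' \text{ open agents are at } c.\tag{6}$$

Let $I$ be the interval given by the hypothesis. An agent in $I\setminus\{c\}$ is at distance less than $d$ from $w$ or $w'$. Both sites have open slots, so by stability she holds a slot that is at least as close. That slot lies in $I$. The non-open agents at $c$ also hold slots in $I$. Thus all the agents in $I$, except the open ones at $c$, hold non-open slots in $I$. This proves (6).

Now let a site $w$ have $r$ open slots, and let $n_-$ and $n_+$ be the numbers of open agents at $w-d$ and $w+d$. The site takes exactly $r_-=\min\{r,n_-\}$ agents from $w-d$. If it took fewer, some agent at $w-d$ would have cost above $d$. This follows from (6) if $w-2d$ is a site with open slots, and it is obvious otherwise. Moreover, some slot at $w$ would be empty or held by someone she precedes, because ties are broken from left to right. This contradicts stability.

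By the same argument, the site takes exactly $\min\{r-r_-,n_+\}$ agents from $w+d$. This completes the induction. The number of agents matched at each distance $d<1$ is thus determined, and so is the SW. ∎

Let $\vec y\in\mathcal F$. The functions $\sigma_b$ have the following properties.

- **(S1)** $\sigma_b(p)\ge z_b$ for $p<p_b$, and $\sigma_b(p)\le z_b$ for $p\ge p_b$.
- **(S2)** If $a<b$ and $p'-p<C_b-C_a$, then $\sigma_b(p')\ge\tau(\sigma_a(p))$.
- **(S3)** If $a<g$ and $1-p<C_g-C_a$, then $\sigma_a(p)\le z_g/3^{g-a}$.

Property (S1) follows from the definition, (F1) and (F2). For (S2), the image under $\tau^{b-a}$ of each number listed for $\sigma_a(p)$ is listed for $\sigma_b(p')$, since $\tau=\rho$ on $[\frac14,1]$. It remains to use that $\tau(t)\ge t$ on $[0,1]$.

For (S3), suppose that $\tau^{a-e}(z_e)$ is listed for $\sigma_a(p)$. Then $1-p_e<C_g-C_e$, and (F3) gives $\tau^{a-e}(z_e)\le3^{a-e}z_e\le z_g/3^{g-a}$. The number $\rho^{a-1}(z_1)$ is not listed, since $p<C_a$ would contradict (F4).

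The mechanism $S^n_{\vec y}$ is truthful by Lemma 1. Along a typical sequence, its output converges to $\vec y$ by (2) and (S1), because $F$ is strictly increasing and $h_n$ tends uniformly to the identity.

It remains to check the hypothesis of Lemma 2 on an arbitrary profile. By (S2), $\sigma_1\le\dots\le\sigma_g$, so the groups are placed in weakly increasing order. Let $w<w'$ be two sites of the output. Let $a$ be the first group at $w$ and $b$ the last group at $w'$. Put
$$p=N^-(w)/n,\qquad p'=N(w')/n,\qquad u=\sigma_a(p),\qquad u'=\sigma_b(p').$$
By (2), $w\le h_n(u)$ and $w'\ge h_n(u')$. We claim that
$$u'\ge3u\implies w'>3w,\qquad\quad u'\ge\rho(u)\implies w'>\rho(w).\tag{7}$$
If $u=0$, then $w=0<w'$. If $u>0$ and $u'\ge3u$, then $h_n(u')/u'>h_n(u)/u$. Indeed, $(1-t)(2t-1)$ is negative and increasing on $[0,\frac12)$, and non-negative on $[\frac12,1]$. This proves the first implication. The second is symmetric, since $h_n(1-t)=1-h_n(t)$.

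Note that $C_b-C_a\ge Q_a+\dots+Q_b$ whenever $a<b$. If $p'-p\ge C_b-C_a$, the interval $[w,w']$ therefore contains enough agents. Otherwise $u'\ge\tau(u)$ by (S2), and there are three cases.

- **Case $3u\le u'<\rho(u)$.** Here $u'<\frac34$. If $p'<C_b$, then $u'\ge\rho^{b-1}(z_1)$. For $b\ge3$ this gives $u'\ge\frac89$. For $b=2$ it gives $u'\ge\rho(u)$, since $u\le z_1$. Both are impossible, so $p'\ge C_b$. By (7), the interval $[0,w']$ is as required.
- **Case $\rho(u)\le u'<3u$.** Here $u>\frac14$. If $1-p<C_g-C_a$, then (S3) applies. For $a\le g-2$ it gives $u\le\frac19$. For $a=g-1$ it gives $3u\le z_g\le u'$. Both are impossible, so $1-p\ge C_g-C_a$. By (7), the interval $[w,1]$ is as required.
- **Case $u'\ge\max\{3u,\rho(u)\}$.** By (7), the interval $[0,1]$ is admissible, and it contains more agents than slots.

Hence $S^n_{\vec y}$ is ES. ∎

### Proof of Theorem 3(2)

Pass to a subsequence along which $M^n(\vec x^n)\to\vec y$, and relabel the agents so that each $\vec x^n$ is sorted. Every profile used below is sorted. By Lemma 1, we may thus treat $M^n$ as a median mechanism with phantoms $\alpha^n_j$.

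By Helly's selection theorem, we may assume that $\alpha_j^n(\lfloor pn\rfloor)\to\phi_j(p)$ for all $j$ and all $p\in(0,1)$, where $\phi_j$ is non-increasing. Extend $\phi_j$ by the constant $\phi_j(0^+)$ on $(-\infty,0]$ and by $\phi_j(1^-)$ on $[1,\infty)$. Consider the curve
$$\Gamma_j=\{(z,p)\in[0,1]\times\mathbb R:\ \phi_j(p^+)\le z\le\phi_j(p^-)\}.$$
We call $p$ the *height* of the point $(z,p)$. Taking limits in (2) gives
$$(y_j,F(y_j))\in\Gamma_j,\tag{8}$$
with $\phi_j\equiv0$ if $y_j=0$ and $\phi_j\equiv1$ if $y_j=1$. The ES property enters only through the next lemma.

**Lemma 3.** *Let $z<z'$ and $0\le p<p'\le1$. Let $A$ and $B$ be non-empty sets of facilities whose curves contain $(z,p)$ and $(z',p')$, respectively. Assume that:*

- *every facility $j$ satisfies $\phi_j(p^+)\le z$ or $\phi_j(p'^{\,-})\ge z'$;*
- *$p=0$ or $z'<3z$;*
- *$p'=1$ or $z'<\rho(z)$.*

*Then $p'-p\ge q(A)+q(B)$, where $q(A)=\sum_{j\in A}q_j$.*

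*Proof.* Toward a contradiction, assume that $p'-p<q(A)+q(B)$. Choose $\theta_0<\theta_1<\theta_2$ in $[0,1]$ with
$$p<\theta_1<p',\qquad\theta_1-\theta_0<q(A),\qquad\theta_2-\theta_1<q(B).$$
Here we take $\theta_0=0$ if $p=0$, and $\theta_0<p$ otherwise. Likewise, $\theta_2=1$ if $p'=1$, and $\theta_2>p'$ otherwise.

Let $d=(z'-z)/2$. By the last two hypotheses, there is $\eta\in(0,d/4)$ such that $z>d+3\eta$ if $p>0$, and $1-z'>d+3\eta$ if $p'<1$.

*The profile.* Put the first $L=\lfloor\theta_0n\rfloor$ agents at $0$, and the following agents up to index $\lfloor\theta_1n\rfloor$ at $z$. Put the next agent, $v$, anywhere in $(z+\eta,z'-\eta)$. Put the following agents up to index $\lfloor\theta_2n\rfloor$ at $z'$, and the remaining $R$ agents at $1$. We call the first $L$ and the last $R$ agents *outer*.

For large $n$, (2) shows that no facility lies in $(z+\eta,z'-\eta)$, wherever $v$ is. It also shows that the facilities of $A$ are within $\eta$ of $z$, and those of $B$ within $\eta$ of $z'$. Each facility position is the projection of $x_v$ onto an interval, so the output does not depend on $x_v\in(z+\eta,z'-\eta)$.

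*Two stable assignments.* Give the agents placed at $z$ and $z'$ the slots nearest to them, in order of priority. For large $n$, they are fewer than the slots of $A$ and of $B$, respectively. Their costs are thus at most $\eta$, and free slots remain within $\eta$ of both $z$ and $z'$.

Let $w$ be the rightmost position of a free slot in $[0,z+\eta]$, and $w'$ the leftmost one in $[z'-\eta,1]$. Set $x_v=(w+w')/2$. In one assignment $v$ takes a slot at $w$, and in the other a slot at $w'$.

In either case, let $e_1\le\dots\le e_T$ be the positions of the slots that are still free. Then $T<L+R$, since there are more agents than slots. Let
$$\ell=\operatorname{med}\big(T-R,\ \#\{i:e_i\le\tfrac12\},\ L\big).$$
Give the first $\ell$ of these slots to the outer agents at $0$ and the others to those at $1$. Within each of the two sets, higher priority receives the nearer slot.

Both assignments are stable, for the following reasons.

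- Any slot that an agent at $z$ or $z'$ prefers is held by an agent with the same position and higher priority.
- Any slot that $v$ prefers is held at distance at most $\eta$, while $v$ is at distance at least $d-2\eta>\eta$ from it.
- An outer agent is farther than $d+2\eta$ from the slots of the non-outer agents, whose costs are at most $d+\eta$.
- An assigned outer agent prefers no slot held from the opposite end.
- If an agent at $0$ is unassigned, then $\ell<L$, so all the slots held from $1$ lie in $(\frac12,1]$. If an agent at $1$ is unassigned, then $\ell>T-R$, so all the slots held from $0$ lie in $[0,\frac12]$.

*Comparing the SW.* The two lists $(e_1,\dots,e_T)$ differ in a single entry $e_i\in\{w,w'\}$. If $\ell$ is the same for both, the total costs differ by $w'-w>0$ in absolute value. This contradicts ES.

Otherwise $w\le\frac12<w'$, with $\ell=i$ when $e_i=w$ and $\ell=i-1$ when $e_i=w'$. The total costs then differ by $w-(1-w')$. This contradicts ES unless $w+w'=1$.

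In this last case $L\ge i\ge1$, so $p>0$ and $w>0$. Move the first $L$ agents from $0$ to a point $\varepsilon>0$ that is smaller than $\eta$, than $2w'-1$, and than every positive facility position. By (2), the facilities at $0$ stay in $[0,\varepsilon]$, and the others do not move.

In both assignments, let the moved agents hold the same set of slots as before, allocated by priority. Each slot of an outer agent is now held from the strictly nearer of $\varepsilon$ and $1$, so both assignments are stable. Their total costs differ by $\varepsilon$, which contradicts ES. ∎

We now derive (F1)–(F4) in three steps. Each line $p-z=\xi$ meets $\Gamma_j$ in exactly one point $\Gamma_j(\xi)$. This point is continuous in $\xi$, and its first coordinate is non-increasing. We say that a point is *below* or *above* $\Gamma_j$ by comparing it with the point of $\Gamma_j$ on the same line. A point that exceeds some point of $\Gamma_j$ in both coordinates is strictly above $\Gamma_j$.

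**Step 1: the curves are totally ordered, and distinct curves share no point with $0<z<1$.**

Suppose that $\Gamma_j(\xi)=\Gamma_l(\xi)$ has first coordinate $z_0\in(0,1)$. Suppose also that $\Gamma_j(\xi')\ne\Gamma_l(\xi')$ for values $\xi'$ arbitrarily close to $\xi$. Two curves that share a point of height at most $0$ agree at all heights at most $0$, and similarly for heights at least $1$. So, for $\xi'$ close to $\xi$, these two distinct points have heights in $(0,1)$.

On the segment joining them, choose two consecutive distinct points among $\Gamma_1(\xi'),\dots,\Gamma_m(\xi')$. For $\xi'$ close to $\xi$, they satisfy the hypotheses of Lemma 3, because $\tau(z_0)>z_0$. Their heights differ by less than $\min_jq_j$, which is a contradiction.

Let $J$ be the interval of those $\xi$ for which $\Gamma_j(\xi)$ has first coordinate in $(0,1)$. We have shown that the set on which the two curves agree is open and closed in $J$. Moreover, curves that meet at $z=0$ agree for all larger $\xi$, and curves that meet at $z=1$ agree for all smaller $\xi$. Hence two curves sharing a point with $0<z<1$ coincide. For distinct curves, the set on which they differ is an interval, so one curve lies below the other.

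Let $z_1<\dots<z_g$ be the sites of $\vec y$. By (8) and Step 1, all the facilities of a group have the same curve. From now on we index curves by groups. The points $(z_a,p_a)\in\Gamma_a$ increase strictly in both coordinates, so $\Gamma_1,\dots,\Gamma_g$ are distinct and each lies below the next. Consequently, the first hypothesis of Lemma 3 holds for any $(z,p)\in\Gamma_a$ and $(z',p')\in\Gamma_{a+1}$.

If $g=1$, there is nothing to prove, so assume that $g\ge2$.

**Step 2: consecutive curves are far apart.** We claim that
$$\phi_{a+1}\big((p+c_a)^-\big)\ge\tau(z)\quad\text{for all } a<g \text{ and } (z,p)\in\Gamma_a,\tag{9}$$
$$\phi_2(c_1^-)\ge\rho(z_1).\tag{10}$$

First let $0<z<1$ and $0\le p<1$. The point $(z,p)$ is strictly below $\Gamma_{a+1}$. If (9) fails, the point $(\tau(z),p+c_a)$ is strictly above it. The open segment between them then contains a point $(z',p')\in\Gamma_{a+1}$, with $z<z'<\tau(z)$ and $p<p'<p+c_a$. If $p'>1$, replace $p'$ by $1$; the point stays on $\Gamma_{a+1}$. This contradicts Lemma 3, applied to groups $a$ and $a+1$.

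The other cases of (9) reduce to this one. Note that $\phi_a(1^-)<1$, since $\Gamma_a$ is not the highest curve.

- If $z=0$, the claim is trivial.
- If $0<z<1$ and $p<0$, use the point $(z,0)$ and monotonicity.
- If $0<z<1$ and $p\ge1$, use $(\phi_a(\tilde p),\tilde p)$ with $\tilde p<1$ close to $1$. The left side of (9) equals $\phi_{a+1}(1^-)$ for both points.
- If $z=1$, use points $(\tilde z,\tilde p)\in\Gamma_a$ with $\tilde z<1$ and $\tilde z\to1$. All of them have $\tilde p\ge p$.

For (10), let $z=\phi_1(0^+)\ge z_1$. If $z=1$, apply (9). Otherwise $(z,0)$ is strictly below $\Gamma_2$. For $z>0$ this is Step 1, and for $z=0$ it holds because $\phi_2\not\equiv0$. If (10) fails, the segment from $(z,0)$ to $(\rho(z),c_1)$ meets $\Gamma_2$ at a point with $z<z'<\rho(z)$ and $0<p'<c_1$. This contradicts Lemma 3 with $p=0$.

**Step 3: feasibility.** We iterate (9), using that $(\phi_a(p^-),p)\in\Gamma_a$ for every $p$. Starting from $(z_a,p_a)$ and from (10), respectively, we obtain, for $a<b$,
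$$\phi_b\big((p_a+C_b-C_a)^-\big)\ge\tau^{b-a}(z_a),\qquad\phi_b(C_b^-)\ge\rho^{b-1}(z_1).$$
Since $z_b\ge\phi_b(p_b^+)$, these inequalities give (F1) and (F2).

The statement of Lemma 3 is invariant under the reflection $(z,p)\mapsto(1-z,1-p)$. Applying the same argument to the reflected curves turns the second inequality into
$$\phi_a\big((1-C_g+C_a)^+\big)\le z_g/3^{g-a}\quad\text{for } a<g.$$
Since $z_a\le\phi_a(p_a^-)$, this gives (F3).

Finally, suppose that $C_g>1$. Then $g\ge3$, and
$$\tfrac23\le\phi_2(C_2^-)\le\phi_2\big((1-C_g+C_2)^+\big)\le\tfrac13,$$
which is absurd. So (F4) holds, and $\vec y\in\mathcal F$. ∎

### Proof of Theorem 4

Placements with one site are feasible, so $\mathcal F\ne\emptyset$. Let $\vec y_r\in\mathcal F$ converge to $\vec y$, and fix a typical sequence. By Theorem 3(1), there are increasing $n_r$ with $S^{n_r}_{\vec y_r}(\vec x^{n_r})\to\vec y$. By Theorem 3(2), $\vec y\in\mathcal F$. Thus $\mathcal F$ is compact.

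A quantity that tends to $0$ along every typical sequence tends to $0$ in probability along $\vec X^n$. By Theorems 2 and 3, this applies to:

- the uniform error in Theorem 2;
- the distance from $M^n(\vec X^n)$ to $\mathcal F$;
- the distance from $S^n_{\vec y}(\vec X^n)$ to $\vec y$.

All the claims follow, because $\mathcal W$ is uniformly continuous and the SW is bounded. ∎

### Proof of Corollary 1

For $g=2$ we have $C_2=Q<1$, so (F4) holds. If neither $z_2\ge3z_1$ nor $z_2\ge\rho(z_1)$ holds, (F1) reads $p_2-p_1\ge Q$ and implies (F2) and (F3). If only the first holds, the conditions reduce to $p_2\ge Q$. If only the second holds, they reduce to $1-p_1\ge Q$. If both hold, all the conditions are satisfied. ∎

### Proof of Corollary 2

*Part 1.* Facility $j$ contributes at least $q_j^2/4$ to $\mathcal W$. Equality holds exactly when it serves the interval of length $q_j$ centred at $y_j$. The minimizers are therefore the placements for which these two intervals lie in $[0,1]$ and do not overlap.

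By symmetry, assume that $y_1<y_2$. By Corollary 1, moving the sites apart preserves feasibility, so it suffices to test $(q_1/2,\,1-q_2/2)$. The inequality $y_2\ge\rho(y_1)$ reads $q_1+3q_2\le2$, which always holds. The inequality $y_2\ge3y_1$ reads $3q_1+q_2\le2$. If it holds, the placement is feasible. If it fails, then $\mu(I)=1-q_1/2<q_1+q_2$.

*Part 2.* Let $G=F^{-1}$. The cost of a facility serving mass $q$ is at least
$$\min_{q/2\le p\le1-q/2}\ \int_0^{q/2}\big(G(p+s)-G(p-s)\big)\,ds.$$
Indeed, the cheapest set to serve is an interval, and the best position for an interval is its median. The function $G'$ is symmetric about $\frac12$ and non-decreasing on $[0,\frac12]$. The minimum is thus attained at both ends of the range of $p$.

Take $y_1=G(q_1/2)$ and $y_2=G(1-q_2/2)$, serving $[0,G(q_1)]$ and $[G(1-q_2),1]$. By symmetry and the convexity of $G$ on $[0,\frac12]$, each of these disjoint intervals is the intersection of $[0,1]$ with a ball centred at its facility. So this plan is stable, and $\vec y$ minimizes $\mathcal W$. Convexity also gives $y_1\le\frac14$ and $y_2\ge\frac34$. Hence $I=[0,1]$ and $\vec y\in\mathcal F$. ∎

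### Proof of Proposition 1

The proofs of Lemma 1 and Theorem 2 apply unchanged. On any given profile, our tie-breaking rule coincides with a particular priority order. A mechanism that is ES for all priority orders is therefore ES in the sense of Section 2. This gives Theorem 3(2) and the upper bound.

For $m\le2$, it remains to check Lemma 2. The priority order determines whom each site admits at each level, unless an agent is at the midpoint of two sites that both have open slots. In that case, (6) shows that both sites are filled at that level in every stable assignment. No slots remain, so the SW is determined. ∎

### Proof of Proposition 2

Let $\vec y^{\,*}$ minimize $\mathcal W$ over $[0,1]^m$. Draw each $y_j$ independently and uniformly from $[y_j^*-\frac1n,y_j^*+\frac1n]\cap[0,1]$. For a fixed $\vec x$, with probability one no agent is at the midpoint of two sites, so Lemma 2 applies. Optimality follows from Theorem 2. ∎

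## B Missing Example

**Example 2.** We show that Theorem 3(2) fails if (1) is only required for $\vec r_{-i}=\vec x_{-i}$. Let $q_1=q_2=0.4$ and $k=\lfloor0.4n\rfloor$, with $n$ so large that $n<3k$. Set $y_2=0.4$. Set $y_1=0.1$ if at least $k$ reports lie in $[0,\frac14)$, and $y_1=0.4$ otherwise.

The mechanism is ES. Either there is one site, or facility $1$ is full before level $0.15$. In both cases, the induction in Lemma 2 never needs (6).

Suppose that the other agents report truthfully. Agent $i$ affects the output only if exactly $k-1$ of them lie in $[0,\frac14)$.

- If $x_i<\frac14$, the truth guarantees her admission at $0.1$, which is her best outcome.
- If $\frac14\le x_i\le0.4$, at most $n-k<2k$ agents precede her at $0.4$. The truth guarantees her admission there, which is her best outcome.
- If $x_i>0.4$, lying only moves facility $1$ farther to her left, which does not help.

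So the weaker inequality holds. For the density $2(1-x)$ we have $F(\frac14)>0.4$, so the output converges to $(0.1,0.4)$. This placement is not feasible, since $I=[0,0.4]$ and $\mu(I)=0.64<0.8$.
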